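\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pj}[1]{\operatorname{P}_{#1}}
\newcommand{\Rf}{\operatorname{R}_f}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
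\allowdisplaybreaks

\title{\textsf{On the minimizer selected by the Douglas--Rachford algorithm
in the inconsistent case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Moursi proved that, for two convex functions with disjoint
domains, the shadows of the Douglas--Rachford algorithm converge to a
minimizer of the normal problem, provided that this problem has a Lagrange
multiplier. Every minimizer is then the limit for some starting point.
However, the shifted domains merely touch, and multipliers often fail to exist.
Which minimizers can the algorithm find in that case?

We show that, in Euclidean space and under regularity assumptions, the
algorithm solves a hidden bilevel problem: among all minimizers, it maximizes
a square-root sensitivity modulus. For semialgebraic data, the maximizers form
exactly the closure of the set of possible limits. For smooth domains, the
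algorithm selects the point where the contact is flattest in the direction of
the gradient. For infeasible semidefinite programs, we compute the hidden
objective explicitly. The proof rests on a scaling limit of the iteration in
logarithmic time.
\end{abstract}

\section{Introduction}

\subsection{Problem statement and contribution}\label{s:intro}

In all that follows,
\begin{equation}
\boxed{\text{$X$ is a Euclidean space, and $f,g\in\Gamma_0(X)$,}}
\end{equation}
i.e., $f$ and $g$ are convex, lower semicontinuous, and proper. Write $\Pj f$
for the proximal mapping of $f$ and $\Rf:=2\Pj f-\Id$. The
\emph{Douglas--Rachford operator} is $T:=\Id-\Pj f+\Pj g\Rf$, and
$(\Pj fT^nx_0)_n$ is the \emph{shadow sequence} of $x_0\in X$. We consider the
inconsistent case
\begin{equation}
\boxed{v:=\Pj{\overline{\dom f-\dom g}}(0)\neq0,}
\end{equation}
and we assume that the \emph{normal problem} is solvable:
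\begin{equation}
\boxed{\mu:=\inf\big(f+g(\cdot-v)\big)\in\RR
\quad\text{and}\quad S:=\argmin\big(f+g(\cdot-v)\big)\neq\varnothing.}
\end{equation}
The vector $v$ is called $v_D$ in \cite{BM21}. In the setting of our main
result, it is the minimal displacement vector of $T$.

Bauschke and Moursi \cite[Section~6]{BM21} proved that the shadows converge to
a point of $S$ when $Z:=\zer(\partial f+\partial g(\cdot-v))$ is nonempty. In
that case $Z=S$, and the algorithm has no preference among the minimizers: if
$k\in\partial f(z)\cap(-\partial g(z-v))$, then $T^n(z+k)=z+k-nv$, and every
shadow equals $z$.

The assumption $Z\neq\varnothing$ is much stronger here than in the consistent
case, because a hyperplane always separates $\dom f$ from $v+\dom g$. For two
disjoint discs and a linear objective, it fails unless the gradient is
parallel to $v$. This leads to the question:
\begin{center}
\emph{Which points of $S$ can be limits of the shadow sequence when
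$Z=\varnothing$?}
\end{center}

The answer need not be ``all of them''. In $\RR^3$, with coordinates
$(\zeta,\xi,\eta)$, consider minimizing $\gamma\xi$ over the two disjoint
cones
\begin{equation}\label{e:cones}
\begin{aligned}
U&=\{\xi^2\le2\zeta\eta,\ \zeta\ge0,\ \eta\ge0\},\\
V&=\{\xi^2\le8(1-\zeta)(-1-\eta),\ \zeta\le1,\ \eta\le-1\}.
\end{aligned}
\end{equation}
Here $S=[0,1]\times\{(0,0)\}$ for every $\gamma\in\RR$. If $\gamma=0$, then
each point of this segment is a limit. If $\gamma\neq0$, however small, then
the shadows converge to $(\frac23,0,0)$ from \emph{every} starting point
(Example~\ref{ex:cones}).

To describe the general rule, let $z\in S$ and define
$\kappa(z)\in[0,+\infty]$ to be the infimum of all $\theta\ge0$ for which
there is a constant $C$ such that
\begin{equation}\label{e:kappa}
\boxed{f(x+w)+g(x-v)\ \ge\ \mu-C\norm w-\theta\sqrt{\scal vw}}
\end{equation}
for all $(x,w)$ near $(z,0)$ at which the left side is finite. Thus
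$\kappa(z)$ measures what can be gained near $z$ by letting the domains
overlap slightly. If $Z\neq\varnothing$, then $\kappa\equiv0$. Under the
assumptions of Theorem~\ref{t:main}, we prove the following.
\begin{itemize}
\item \textbf{(selection)} Every shadow sequence is bounded, and its cluster
points maximize $\kappa$ over $S$.
\item \textbf{(exactness)} For semialgebraic $f$ and $g$, every shadow
sequence converges, and the limits are dense in the set of maximizers of
$\kappa$.
\end{itemize}
We verify these assumptions and compute $\kappa$ for two classes of problems.
\begin{itemize}
\item \textbf{(smooth contact)} For smooth domains in nondegenerate contact,
\[
\kappa(z)^2=\frac2{\norm v}\scal c{H(z)^\dagger c},
\]
where $c$ is the tangential gradient of the objective and $H(z)$ is the sum of
the two second fundamental forms (Corollary~\ref{c:smooth}).
\item \textbf{(semidefinite programs)} If the face exposed by $v$ contains a
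relatively interior feasible point of the normal problem, then
$\kappa(z)^2=4\min_s\tr(zsv^\dagger s)$, where $s$ ranges over the optimal
dual slacks of the facially reduced problem (Corollary~\ref{c:sdp}).
\end{itemize}

Informally, the drift $-nv$ of $T^nx_0$ charges $nh$ for an overlap
$h=\scal vw$. Since $\min_{h\ge0}(nh-\kappa\sqrt h)=-\kappa^2/(4n)$, the
algorithm feels the potential $-\kappa^2/4$ with the nonsummable weight $1/n$.
The main difficulty is that the iteration is primal--dual, so it could rotate
around the minimizers of this potential. We have to exclude rotation both on
the time scale $\log n$ and on all faster scales.

\subsection{Brief history and related work}

Inconsistent feasibility problems were first analyzed by Bauschke, Combettes,
and Luke \cite{BCL}, and the normal problem was introduced in \cite{BHM}. Weak
convergence of the shadows was proved for two sets in \cite{BM17}, for a
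function and a subspace in \cite{BM20}, and for two functions in \cite{BM21}.
In all three settings multipliers exist, so no selection takes place. Graph
splitting methods for inconsistent feasibility problems were recently studied
in \cite{CLT}.

Without multipliers, Ryu, Liu, and Yin \cite{RLY} showed that, for $v=0$ and
under strong duality, a limit of the shadows must be a solution. Andrews,
Carpentier, and Taylor \cite{ACT} gave conditions under which the cluster
points of the augmented Lagrangian method solve the closest feasible problem.
We know of no earlier result that singles out a proper subset of $S$ for the
Douglas--Rachford algorithm.

Several of our tools have a long history. Selection by a slowly vanishing term
is classical when that term is \emph{added} to the problem or the method; see
Attouch \cite{At}, Attouch and Cominetti \cite{AC}, and Cabot \cite{Ca}. Our
rescaled epi-limit follows the approach of \cite{At}, although here nothing is
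added and the algorithm is stationary. Square-root expansions of optimal
values in the absence of multipliers belong to perturbation theory
\cite[Chapter~4]{BS}. Studying cluster points through a limiting semiflow is
the method of Bena\"{\i}m and Hirsch \cite{BH}.

\subsection{Organization of the paper}

Section~\ref{s:aux} rewrites the iteration in a moving frame. In
Section~\ref{s:kappa}, we relate $\kappa$ to a limit function $\Phi$.
Section~\ref{s:static} concerns the associated monotone operator, and
Section~\ref{s:dyn} shows that its zeros attract the iterates. The main result
and its applications are in Section~\ref{s:main}. Our notation follows
\cite{BC}. The letter $C$ denotes constants that may change from line to line.

\section{Background material and auxiliary results}\label{s:aux}

We use three known results.

\begin{fact}[{\cite[Corollary~1.5]{BR}}]\label{f:BR}
For every $x_0\in X$, the sequence $(T^nx_0-T^{n+1}x_0)_n$ converges to the
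minimal displacement vector of $T$.
\end{fact}

\begin{fact}[{\cite[Theorems~7.6, 7.17, and 12.35]{RW}}]\label{f:epi}
Every sequence of convex functions on a Euclidean space has an epi-convergent
subsequence, and the extended-real-valued limit is convex and lower
semicontinuous. If $\varphi_j\to\varphi$ epigraphically, with all functions in
$\Gamma_0$, and if $\gra\partial\varphi_j\ni(q_j,q_j^*)\to(q,q^*)$, then
$q^*\in\partial\varphi(q)$.
\end{fact}

\begin{fact}[{B\'enilan; see \cite[Proposition~3.6]{Br}}]\label{f:Ben}
Let $M$ be maximally monotone on $X$. Call a continuous curve
$\mathbf y\colon\RR\to X$ a \emph{trajectory} of $M$ if
\begin{equation}\label{e:Ben}
\tfrac12\norm{\mathbf y(s')-p}^2-\tfrac12\norm{\mathbf y(s)-p}^2
\le\int_s^{s'}\scal w{p-\mathbf y(r)}\,dr
\end{equation}
for all $s\le s'$ and $(p,w)\in\gra M$. Trajectories are weak solutions of
$\dot{\mathbf y}+M\mathbf y\ni0$. In particular, the distance between two
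trajectories is a nonincreasing function of time.
\end{fact}

Fix $z_0\in S$, and set $Y:=\{v\}^\perp$ and $E:=\operatorname{span}(S-S)$.
For $t\ge0$, define
\begin{equation}
\boxed{\begin{aligned}
F(x,w)&:=f(x+w)+g(x-v)-\mu+\scal v{z_0-x},\\
F_t(x,w)&:=F(x,w)+t\scal vw.
\end{aligned}}
\end{equation}
The multipliers for perturbations orthogonal to $v$ form the set
\[
K:=\{k\in X\mid(\forall x\in X)(\forall w\in Y)\ F(x,w)\ge\scal kw\}.
\]
The second item below is analogous to the orthogonality of primal and dual
solution sets in \cite{BBHM}.

\begin{lemma}\label{l:basic}
The following hold:
\begin{enumerate}
\item $0\le\scal v{z_0-x}\le\scal vw$ for $(x,w)\in\dom F$. Hence $F_t$ is
nondecreasing in $t$, $E\subseteq Y$, and $F(\cdot,0)$ is nonnegative with
zero set $S$.
\item $K+\RR v=K$ and $(K-K)\perp E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The projection theorem gives $\scal v{a-b-v}\ge0$ on
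$\dom f\times\dom g$. Take $(a,b)=(z_0,x-v)$ and $(a,b)=(x+w,z_0-v)$.

(ii): The first identity is clear. For $z,z'\in S$ and $k\in K$, we have
$f(z')-f(z)=F(z,z'-z)\ge\scal k{z'-z}$. Exchanging $z$ and $z'$ gives
equality, so $\scal k{z'-z}$ does not depend on $k$.
\end{proof}

In a frame that moves with the drift, $T$ becomes the firmly nonexpansive
mapping
\begin{equation}
\boxed{T_t\colon y\mapsto T(y-tv)+(t+1)v.}
\end{equation}
The \emph{step data} of a pair $(t,y)$ are
\[
a:=\Pj f(y-tv),\qquad b:=v+\Pj g\Rf(y-tv),\qquad u:=y-a,\qquad d:=a-b.
\]

\begin{lemma}\label{l:step}
We have $T_ty=b+u=y-d$ and $(d,u)\in\partial F_t(b,d)$. Thus $\scal vd\ge0$
and
\begin{equation}\label{e:key}
(\forall x,w\in X)\qquad
F_t(b,d)-F_t(x,w)\le\scal d{T_ty-x}-\scal uw.
\end{equation}
If $d'$ belongs to the step data of $(t',y')$, then
\begin{equation}\label{e:cross}
\scal{T_ty-T_{t'}y'}{d-d'}\ge(t-t')\scal v{d-d'}.
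\end{equation}
\end{lemma}
\begin{proof}
The identities follow from the definitions. The characterization of proximal
points yields $u-tv\in\partial f(b+d)$ and $d-u+(t+1)v\in\partial g(b-v)$.
Hence $(d,u-tv)\in\partial F(b,d)$, which gives \eqref{e:key}. Inequality
\eqref{e:cross} is the monotonicity of $\partial F$.
\end{proof}

\section{\texorpdfstring{$\kappa$ and $\Phi$}{kappa and Phi}}\label{s:kappa}

For $t>0$, define $\Phi_t\in\Gamma_0(X\times X)$ by
\begin{equation}
\boxed{\Phi_t(x,w):=tF_t(x,w/t)=tF(x,w/t)+t\scal vw.}
\end{equation}
Let $\underline\Phi(x,w)$ be the lower limit of $\Phi_t(x',w')$ as
$t\to\infty$ and $(x',w')\to(x,w)$. Note that $\Phi_t(z,0)=0$ for $z\in S$.

\begin{lemma}[\textbf{approximate multipliers}]\label{l:mult}
Suppose that $\underline\Phi(z,0)>-\infty$ for some $z\in S$. Then there are
$t_0\ge1$ and a bounded family $(k_t)_{t\ge t_0}$ in $X$ such that
$\norm{k_{t+1}-k_t}\le C/t$ and
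\begin{equation}\label{e:mult}
(\forall x,w\in X)\qquad
F_t(x,w)\ge\scal{k_t}w+\frac t2\scal vw-\frac{C(1+\norm x)}t.
\end{equation}
\end{lemma}
\begin{proof}
There are $r,C_1>0$ such that, for all large $s$, we have $\Phi_s\ge-C_1$ on
the closed ball of radius $r$ about $(z,0)$. Since $\Phi_s(z,0)=0$, convexity
gives $\Phi_s(x,w)\ge-C_1(1+\norm{(x-z,w)}/r)$ everywhere. The right side is
finite and concave, so some affine function lies between the two sides. Its
slope has norm at most $C_1/r$, and its value at $(z,0)$ is at least $-C_1$.
Rescaling, we obtain bounded vectors $k'_s$ with
\[
F_s(x,w)\ge\scal{k'_s}w-C(1+\norm x)/s.
\]
Set $k_{2^j}:=k'_{2^{j-2}}$ and interpolate affinely. Then
$\norm{k_{t+1}-k_t}\le C/t$, and $k_t$ is a convex combination of two vectors
$k'_s$ with $t/8\le s\le t/2$. Because $F_{t/2}\ge F_s$ for these $s$, we
obtain \eqref{e:mult}.
\end{proof}

\begin{proposition}\label{p:kappa}
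For every $z\in S$, we have $\underline\Phi(z,0)=-\kappa(z)^2/4$. If $\kappa$
is finite at one point of $S$, then it is finite on $S$, and
\begin{equation}\label{e:lower}
(\forall t\ge t_0)\qquad
\Phi_t(x,w)\ge\tfrac t2\scal vw-C(1+\norm x+\norm w).
\end{equation}
\end{proposition}
\begin{proof}
By Lemma~\ref{l:basic}(i), $\kappa$ is unchanged if \eqref{e:kappa} is
replaced by $F(x,w)\ge-C\norm w-\theta\sqrt{\scal vw}$. If this holds near
$(z,0)$, then, for $t\ge1$ and $(x,w)\in\dom\Phi_t$ near $(z,0)$,
\[
\Phi_t(x,w)\ge-C\norm w-\theta\sqrt{t\scal vw}+t\scal vw
\ge-C\norm w-\theta^2/4.
\]
Hence $\underline\Phi(z,0)\ge-\kappa(z)^2/4$.

For the converse, we may assume that $\underline\Phi(z,0)>-\infty$ and
$\kappa(z)>0$. Let $0<\theta<\kappa(z)$. There are $(x_j,w_j)\to(z,0)$ such
that, with $h_j:=\scal v{w_j}\ge0$,
\[
F(x_j,w_j)<-j\norm{w_j}-\theta\sqrt{h_j}.
\]
Using \eqref{e:mult} with $t=h_j^{-1/2}$, or with $t\to\infty$ if $h_j=0$, we
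also have $F(x_j,w_j)\ge-C\norm{w_j}-C\sqrt{h_j}$. Thus $h_j>0$ eventually,
and $\norm{w_j}=o(\sqrt{h_j})$. Set $t_j:=\theta/(2\sqrt{h_j})$. Then
$t_j\to\infty$, $t_jw_j\to0$, and
\[
\Phi_{t_j}(x_j,t_jw_j)\le-t_j\theta\sqrt{h_j}+t_j^2h_j=-\theta^2/4.
\]
This proves the identity. Finally, \eqref{e:mult} yields \eqref{e:lower},
which implies that $\underline\Phi>-\infty$ everywhere.
\end{proof}

\begin{lemma}\label{l:dom}
Suppose that $\kappa$ is finite. Let $t_j\to\infty$ and $(x_j,w_j)\to(x,w)$,
with $\sup_j\Phi_{t_j}(x_j,w_j)<\infty$. Then $(t_j\scal v{w_j})_j$ is bounded
and $(x,w)\in S\times Y$.
\end{lemma}
\begin{proof}
Boundedness follows from \eqref{e:lower} and $\scal v{w_j}\ge0$, and it forces
$w\in Y$. Moreover, $F(x_j,w_j/t_j)\le C/t_j$. By lower semicontinuity,
$F(x,0)\le0$.
\end{proof}

From here to the end of Section~\ref{s:dyn}, we assume that
\begin{equation}\label{e:standing}
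\boxed{\text{$\kappa$ is finite, and $\Phi_t$ epi-converges to a function
$\Phi$ as $t\to\infty$.}}
\end{equation}
Then $\Phi\in\Gamma_0(X\times X)$, $\dom\Phi\subseteq S\times Y$, and
$\Phi(\cdot,0)=-\kappa^2/4$ on $S$. In particular, $\kappa^2$ is concave and
upper semicontinuous.

\begin{remark}\label{r:sa}
The epi-limit always exists when $f$ and $g$ are semialgebraic. Indeed, the
distance from a fixed point to the epigraph of $\Phi_t$ is then a
semialgebraic function of $t$, so it is eventually monotone \cite{DM}. Hence
the inner and outer limits of the epigraphs coincide.
\end{remark}

The scaling forces $\Phi$ to be differentiable along rays in its second
variable. This is the property that will exclude rotation.

\begin{lemma}[\textbf{the ray lemma}]\label{l:ray}
If $(x^*,k)$ and $(\tilde x^*,\tilde k)$ belong to $\partial\Phi(x,w)$, then
$\scal{k-\tilde k}w=0$.
\end{lemma}
\begin{proof}
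Choose $(x_j,w_j)\to(x,w)$ with $\Phi_j(x_j,w_j)\to\Phi(x,w)$. By
Lemma~\ref{l:dom}, the numbers $\sigma_j:=j\scal v{w_j}$ have a cluster point
$\sigma$. For $\lambda>0$,
\[
\Phi_{\lambda j}(x_j,\lambda w_j)
=\lambda\Phi_j(x_j,w_j)+\lambda(\lambda-1)\sigma_j.
\]
Therefore
\[
(\lambda-1)\scal kw\le\Phi(x,\lambda w)-\Phi(x,w)
\le(\lambda-1)\big(\Phi(x,w)+\lambda\sigma\big).
\]
Letting $\lambda\to1$ from both sides gives $\scal kw=\Phi(x,w)+\sigma$. The
same holds for $\tilde k$.
\end{proof}

\section{Static consequences: the limit operator}\label{s:static}

Since $T_t$ is firmly nonexpansive, $M_t:=t(T_t^{-1}-\Id)$ is maximally
monotone. Its graph consists of the pairs $(T_ty,td)$, and
Lemma~\ref{l:step} gives $(td,u)\in\partial\Phi_t(b,td)$. We therefore define
$M$ by
\begin{equation}\label{e:M}
\boxed{\gra M:=\{(z+k,w)\mid(w,k)\in\partial\Phi(z,w)\}.}
\end{equation}

\begin{lemma}\label{l:compact}
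For $t\ge t_0$, step data have the following properties:
\begin{enumerate}
\item $\norm b+\norm u\le C(1+\norm{T_ty}+\norm d)$.
\item If $t_j\to\infty$, $d_j\to0$, and $(b_j,u_j)\to(z,k)$, then
$(z,k)\in S\times K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Since $y-a-tv\in\partial f(a)$, inequality \eqref{e:mult} gives
\[
\scal{y-a}{a-z_0}\ge F_t(z_0,a-z_0)\ge-C\norm{a-z_0}-C.
\]
Hence $\norm a\le C(1+\norm y)$. Now use $y=T_ty+d$, $b=a-d$, and $u=y-a$.

(ii): Let $x\in X$ and $w\in Y$. Use $F\le F_{t_j}$ and lower semicontinuity
in \eqref{e:key} to obtain $0\le F(z,0)\le F(x,w)-\scal kw$. Thus $k\in K$,
and the choice $(x,w)=(z_0,0)$ shows that $z\in S$.
\end{proof}

\begin{proposition}\label{p:M}
The operator $M$ is maximally monotone. For $(p,w)\in\gra M$, the following
hold:
\begin{enumerate}
\item Set $p_t:=(\Id+M_t)^{-1}(p+w)$ and $w_t:=p+w-p_t$. Then
$(p_t,w_t)\to(p,w)$, and $t\scal v{w_t}$ is bounded as $t\to\infty$.
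\item The splitting $p=z+k$ in \eqref{e:M} can be chosen with
$(z,k)\in S\times K$.
\item If $w=0$, then $z$ maximizes $\kappa$, and $z'+k\in\zer M$ for every
maximizer $z'$ of $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
The operator $M$ is monotone because $\partial\Phi$ is. Let $q\in X$, and set
$p_t:=(\Id+M_t)^{-1}q$ and $w_t:=q-p_t$. Then $p_t=T_t(p_t+w_t/t)=b_t+u_t$,
with step data satisfying $d_t=w_t/t$. Combining \eqref{e:key} at $(z_0,0)$,
\eqref{e:mult}, and Lemma~\ref{l:compact}(i), we find
\[
\scal{q-p_t}{p_t-z_0-k_t}\ge\tfrac t2\scal v{w_t}-C(1+\norm{p_t}),
\]
where $C$ may depend on $q$. Since $\scal v{w_t}\ge0$, both $p_t$ and
$t\scal v{w_t}$ are bounded. By Lemma~\ref{l:compact}, $(b_t,u_t)$ is bounded
and each of its cluster points $(z,k)$ lies in $S\times K$. By
Fact~\ref{f:epi}, the vector $w:=q-z-k$ satisfies
$(w,k)\in\partial\Phi(z,w)$. Hence $\Id+M$ is surjective, and $M$ is maximal
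by Minty's theorem. Every cluster point of $(p_t)$ equals $(\Id+M)^{-1}q$,
which proves (i) and (ii).

(iii): The inclusion $(0,k)\in\partial\Phi(z,0)$ says that $(z,0)$ minimizes
$(x,w)\mapsto\Phi(x,w)-\scal kw$. So $z$ minimizes $\Phi(\cdot,0)$, and any
other minimizer of $\Phi(\cdot,0)$ can take its place.
\end{proof}

\begin{proposition}[\textbf{no rotation}]\label{p:norot}
Let $(p_i,w_i)\in\gra M$ for $1\le i\le4$, and suppose that
$\scal{p_i-p_j}{w_i-w_j}=0$ for all $i,j$. Then
$\scal{p_1-p_2}{w_3-w_4}=0$.
\end{proposition}
\begin{proof}
Write $p_i=z_i+k_i$ with $(w_i,k_i)\in\partial\Phi(z_i,w_i)$. By hypothesis,
the monotonicity inequality for $\partial\Phi$ is an equality for each pair of
indices. Subdifferentials are paramonotone, so
$(w_i,k_i)\in\partial\Phi(z_j,w_j)$ for all $i,j$. Lemma~\ref{l:ray} yields
\begin{equation}\label{e:kw}
(\forall i,j,l)\qquad\scal{k_i-k_j}{w_l}=0.
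\end{equation}
Moreover, $\Phi(z_1,w_1)-\Phi(z_2,w_2)=\scal{w_i}{z_1-z_2}+\scal{k_i}{w_1-w_2}$
for every $i$. Subtracting the cases $i=3$ and $i=4$ and using \eqref{e:kw},
we get $\scal{z_1-z_2}{w_3-w_4}=0$. By \eqref{e:kw}, also
$\scal{k_1-k_2}{w_3-w_4}=0$. Add these two identities.
\end{proof}

\section{Dynamic consequences: logarithmic time}\label{s:dyn}

Let $x_0\in X$ and set
\begin{equation}
\boxed{y_n:=T^nx_0+nv,\qquad\text{so that}\qquad y_{n+1}=T_ny_n.}
\end{equation}
Let $(a_n,b_n,u_n,d_n)$ be the step data of $(n,y_n)$, and set
$h_n:=\scal v{d_n}\ge0$. Then $a_n=\Pj fT^nx_0$ is the shadow and
$d_n=y_n-y_{n+1}$. For every $q\in X$,
\begin{equation}\label{e:tele}
2\scal{d_n}{y_{n+1}-q}\le\norm{y_n-q}^2-\norm{y_{n+1}-q}^2.
\end{equation}
We first exclude motion on time scales faster than $\log n$.

\begin{lemma}\label{l:slow}
Suppose that $(y_n)_n$ is bounded. Then the following hold:
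\begin{enumerate}
\item $d_n\to0$, and $(b_n,u_n)_n$ is bounded with all cluster points in
$S\times K$.
\item There is a sequence $\varepsilon_N\to0$ such that, for all integers
$N\ge t_0$, $n\ge2N$, and $1\le\tau\le N$,
\[
\norm{y_{n+\tau}-y_n}^2\le C(\tau/N+\varepsilon_N).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By Fact~\ref{f:BR}, $(d_n)_n$ converges. Its partial sums are bounded, so
the limit is $0$. Now apply Lemma~\ref{l:compact}.

(ii): Since $y_m=a_m+u_m$ and $y_{n+1}=b_n+u_n$, item (i) and
Lemma~\ref{l:basic}(ii) give
\begin{equation}\label{e:eps}
\varepsilon_N:=\sup_{m,n\ge N}\norm{a_m-b_n-\Pj E(y_m-y_{n+1})}\to0.
\end{equation}
Fix $N$, and set $I:=\{N,\dots,3N\}$ and $k:=k_N$. All constants below are
independent of $N$ and $\tau$. For $n\in I$ and $z\in S$, put
\[
\alpha_n:=F_n(b_n,d_n)-\scal k{d_n}+C_0/N,\qquad
\beta_n(z):=\scal{d_n}{y_{n+1}-z-k}+C_0/N.
\]
If $C_0$ is large, then \eqref{e:key}, \eqref{e:mult}, and $F_n\ge F_N$ give
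$\beta_n(z)\ge\alpha_n\ge Nh_n/2\ge0$. By \eqref{e:tele},
$\sum_{n\in I}\beta_n(z)=O(1)$ for each fixed $z$. Since
$\lvert\scal{d_n}{z-z_0}\rvert\le\beta_n(z)+\beta_n(z_0)$ and finitely many
vectors $z-z_0$ span $E$, we deduce that
\begin{equation}\label{e:window}
\sum_{n\in I}h_n=O(1/N)\qquad\text{and}\qquad
\sum_{n\in I}\norm{\Pj Ed_n}=O(1).
\end{equation}

This controls the primal motion. To control the dual motion as well, let
$m\le n$ in $I$, and apply \eqref{e:key} at time $m$ with $(x,w)=(b_n,d_n)$.
As $F_m\le F_n$, we obtain
\begin{align*}
\scal{u_m-k}{d_n}+\scal{d_m}{b_n-z_0}
&\le\scal{d_m}{y_{m+1}-z_0-k}+\alpha_n-\alpha_m\\
&\le\beta_m(z_0)+\beta_n(z_0).
\end{align*}
Sum over the pairs with $N\le m<2N$ and $m\le n<m+\tau$. The right side
contributes $O(\tau)$. In the first term on the left, the sum over $n$
telescopes. In the second, the sum of the $d_m$ for fixed $n$ is bounded, and
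it equals $y_{n-\tau+1}-y_{n+1}$ for all but at most $2\tau$ values of $n$.
Hence
\begin{equation}\label{e:band}
\sum_{m=N}^{2N-1}\scal{y_m-y_{m+\tau}}{u_m+b_{m+\tau-1}-z_0-k}\le C\tau.
\end{equation}
With $q:=z_0+k$, the $m$th term equals
\[
\tfrac12\norm{y_m-y_{m+\tau}}^2
+\tfrac12\big(\norm{y_m-q}^2-\norm{y_{m+\tau}-q}^2\big)
-\scal{y_m-y_{m+\tau}}{a_m-b_{m+\tau-1}}.
\]
The middle terms sum to $O(\tau)$. By \eqref{e:eps} and \eqref{e:window}, the
last terms sum to $O(\tau+N\varepsilon_N)$. So \eqref{e:band} provides
$m\in\{N,\dots,2N-1\}$ with
$\norm{y_m-y_{m+\tau}}^2\le C(\tau/N+\varepsilon_N)$.

Finally, because $T$ is nonexpansive, the quantity
\[
\norm{T^nx_0-T^{n+\tau}x_0}^2-\tau^2\norm v^2
=\norm{y_n-y_{n+\tau}}^2+2\tau\sum_{l=n}^{n+\tau-1}h_l
\]
is nonincreasing in $n$. At $n=m$, it is at most $C(\tau/N+\varepsilon_N)$ by
\eqref{e:window}.
\end{proof}

\begin{proposition}\label{p:cluster}
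If $(y_n)_n$ is bounded, then all its cluster points lie in $\zer M$.
\end{proposition}
\begin{proof}
Let $\Omega$ be the compact set of cluster points.

\emph{Step 1: each point of $\Omega$ lies on a trajectory of $M$ contained in
$\Omega$.} Let $y_{n_j}\to y$. By Lemma~\ref{l:slow}(ii) and the
Arzel\`a--Ascoli argument, a subsequence of the functions
$s\mapsto y_{\lfloor n_je^s\rfloor}$ converges, locally uniformly on $\RR$, to
a continuous curve $\mathbf y\colon\RR\to\Omega$ with $\mathbf y(0)=y$.

Let $(p,w)\in\gra M$, and take $(p_N,w_N)$ from Proposition~\ref{p:M}(i). For
$n\ge N$, inequality \eqref{e:cross} and $h_n\ge0$ yield
\[
\scal{d_n}{y_{n+1}-p_N}\ge\frac1N\scal{w_N}{y_{n+1}-p_N}-C\,\frac{n-N}{N^2}.
\]
Let $s\in\RR$ and $0<\delta\le1$. Sum over
$N=\lfloor n_je^s\rfloor\le n<\lfloor n_je^{s+\delta}\rfloor$, use
\eqref{e:tele}, and let $j\to\infty$. This gives
\begin{align*}
\tfrac12\norm{\mathbf y(s+\delta)-p}^2-\tfrac12\norm{\mathbf y(s)-p}^2
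&\le\int_s^{s+\delta}e^{r-s}\scal w{p-\mathbf y(r)}\,dr+C\delta^2\\
&\le\int_s^{s+\delta}\scal w{p-\mathbf y(r)}\,dr+C\delta^2,
\end{align*}
with constants independent of $s$ and $\delta$. Adding these inequalities over
finer and finer partitions proves \eqref{e:Ben}.

\emph{Step 2: the flow on $\Omega$ is isometric and smooth.} By
Fact~\ref{f:Ben}, the rule $G_s\mathbf y(0):=\mathbf y(s)$, for $s\ge0$ and
trajectories $\mathbf y$ in $\Omega$, defines a continuous semigroup of
nonexpansive self-maps of $\Omega$. Each $G_s$ is onto, since
$\mathbf y(0)=G_s\mathbf y(-s)$. A nonexpansive surjection of a compact metric
space onto itself is an isometry \cite[Theorem~1.6.15]{BBI}. So $G_s$ extends
uniquely to an affine isometry of the affine hull of $\Omega$. A continuous
semigroup of affine maps in finite dimensions is a matrix exponential.
Therefore every trajectory $\mathbf y$ in $\Omega$ is smooth.

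\emph{Step 3: the flow on $\Omega$ is stationary.} Set
$\mathbf w:=-\dot{\mathbf y}$. Differentiating \eqref{e:Ben} and using the
maximality of $M$, we see that $\mathbf w(s)\in M\mathbf y(s)$. Since the flow
is isometric,
$\scal{\mathbf y(s)-\mathbf y(r)}{\mathbf w(s)-\mathbf w(r)}=0$ for all $r,s$.
Proposition~\ref{p:norot} now gives
\[
(\forall r,r',s,s'\in\RR)\qquad
\scal{\mathbf y(s)-\mathbf y(s')}{\mathbf w(r)-\mathbf w(r')}=0.
\]
Differentiating in $s$ yields $\scal{\mathbf w(s)}{\mathbf w(r)-\mathbf w(r')}=0$.
Taking $s=r$ and $s=r'$ shows that $\mathbf w$ is constant. As $\mathbf y$ is
bounded, $\mathbf w\equiv0$. Hence $0\in My$.
\end{proof}

We next give two ways to guarantee that $(y_n)_n$ is bounded.

\begin{proposition}\label{p:bdd}
Suppose that $S$ is bounded and that $f$ is finite and Lipschitz on a closed
ball of radius $r>0$ containing a point $z\in S$. Then $(y_n)_n$ is bounded.
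\end{proposition}
\begin{proof}
By nonexpansiveness, $(d_n)_n$ lies in a closed ball $B$ about $0$, and
$\norm{u_n}=O(n)$. Put $q_n:=z+k_n$. Choose $C_1$ with
$\norm{q_n-q_{n-1}}\le C_1/n$, and set $\Lambda:=C_1+1$. Below, $n$ is large.

Since $S$ is bounded, $F+\iota_{X\times B}$ has no nonzero direction of
recession, so it is coercive. Thus
$\psi_n:=F_n(b_n,d_n)-\scal{k_n}{d_n}$ satisfies
\[
\psi_n\ge\tfrac n2h_n+c_0\norm{b_n}-C\qquad\text{and}\qquad
\psi_n\ge\tfrac n2h_n-C(1+\norm{b_n})/n
\]
for some $c_0>0$, where the second inequality is \eqref{e:mult}. The convex
combination with weight $(\Lambda+C)/(c_0n)$ on the first inequality gives
\begin{equation}\label{e:b1}
\psi_n\ge\tfrac n2h_n+(\Lambda\norm{b_n}-C)/n.
\end{equation}

The ball in the hypothesis lies in $\{x\mid\scal v{x-z}\ge0\}$, so its centre
is $z+rv/\norm v$. Choose $e\in Y$ with $\norm e=\Lambda/n$ and
$\scal{u_n}e=\Lambda\norm{\Pj Yu_n}/n$ (or $e=0$ if $\Pj Yu_n=0$). Set
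$w:=e+\norm e^2v/(r\norm v)$. Then $z+w$ lies in the ball, so
$F_n(z,w)\le C/n$. Also, $\scal{u_n}w\ge(\Lambda\norm{\Pj Yu_n}-C)/n$.
Inserting $(z,w)$ into \eqref{e:key}, and using \eqref{e:b1} and
$y_{n+1}=b_n+u_n$, we get
\begin{equation}\label{e:b2}
\scal{d_n}{y_{n+1}-q_n}\ge\tfrac n2h_n+(\Lambda\varrho_{n+1}-C)/n,
\qquad\varrho_{n+1}:=\norm{\Pj Y(y_{n+1}-q_n)}.
\end{equation}
Since $\scal v{y_n}$ is nonincreasing, $\scal v{y_{n+1}-q_n}\le C$. Splitting
along $X=Y\oplus\RR v$, we see that the left side of \eqref{e:b2} is at most
$\varrho_{n+1}(\varrho_n+C_1/n-\varrho_{n+1})+Ch_n$. Therefore
\[
\varrho_{n+1}(\varrho_n-\varrho_{n+1})\ge\tfrac n4h_n+(\varrho_{n+1}-C)/n.
\]
It follows that $\varrho_{n+1}\le\max\{\varrho_n,C\}$, so $(\Pj Yy_n)_n$ is
bounded. It also follows that
$nh_n\le2(\varrho_n^2-\varrho_{n+1}^2)+C/n$. Hence
$\sum_{n=N}^{2N}h_n=O(1/N)$ and $\sum_nh_n<\infty$. Thus $(\scal v{y_n})_n$ is
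bounded too.
\end{proof}

\begin{lemma}\label{l:sa}
Suppose that $f$ and $g$ are semialgebraic, and let $p\in\zer M$. There is a
sequence $\delta_N\to0$ with the following property. If $N\ge1$ and
$\tilde y_{n+1}=T_n\tilde y_n$ for all $n\ge N$, then
$\lim_n\norm{\tilde y_n-p}$ exists and is at most
$\norm{\tilde y_N-p}+\delta_N$.
\end{lemma}
\begin{proof}
The curve $p_t:=(\Id+M_t)^{-1}p$ is semialgebraic and tends to $p$. Hence its
coordinates are eventually monotone, and $\norm{p_t-p}=O(t^{-\theta})$ for
some $\theta>0$ \cite{DM}. Consequently, the numbers
$\omega_n:=\norm{p-p_n}/n+\norm{p_{n+1}-p_n}$ are summable. Since
$p_n=T_n(p_n+(p-p_n)/n)$, we have
\[
\norm{\tilde y_{n+1}-p_{n+1}}\le\norm{\tilde y_n-p_n}+\omega_n.
\]
The claim follows with $\delta_N:=\norm{p-p_N}+\sum_{n\ge N}\omega_n$.
\end{proof}

\section{Shadow selection!}\label{s:main}

We can now answer the question of Section~\ref{s:intro}.

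\begin{theorem}[\textbf{main result: the shadows maximize $\kappa$}]
\label{t:main}
Suppose that $\kappa$ is finite at some point of $S$ and that $\Phi_t$
epi-converges to a function $\Phi$. (The latter is automatic if $f$ and $g$
are semialgebraic.) Suppose also that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $(T^nx+nv)_n$ is bounded for some $x\in X$.
\item $S$ is bounded, and $f$ is finite and Lipschitz on a closed ball of
positive radius that meets $S$.
\item $f$ and $g$ are semialgebraic, and $(0,k)\in\partial\Phi(z,0)$ for some
$(z,k)\in X\times X$.
\end{enumerate}
Then $S^*:=\argmax_S\kappa$ is nonempty, closed, and convex, and the following
hold:
\begin{enumerate}
\item For every $x_0\in X$, the sequence $(\Pj fT^nx_0)_n$ is bounded, its
cluster points lie in $S^*$, and $\Pj fT^nx_0-\Pj g\Rf T^nx_0\to v$.
\item If $S^*=\{\bar z\}$, then $\Pj fT^nx_0\to\bar z$ for every $x_0\in X$.
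\item If $f$ and $g$ are semialgebraic, then $(T^nx_0+nv)_n$ and
$(\Pj fT^nx_0)_n$ converge for every $x_0\in X$, and
\[
\overline{\big\{\textstyle\lim_n\Pj fT^nx_0\ \big|\ x_0\in X\big\}}=S^*.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assumption \eqref{e:standing} holds by Proposition~\ref{p:kappa}. For every
$x_0$, the sequence $(y_n)_n$ is bounded. This follows from nonexpansiveness
in case (a), from Proposition~\ref{p:bdd} in case (b), and from
Lemma~\ref{l:sa} in case (c). The set $S^*=\argmin\Phi(\cdot,0)$ is closed and
convex, and (i) will show that it is nonempty.

(i)\&(ii): By Lemma~\ref{l:slow}(i), $d_n\to0$ and $(a_n,u_n)_n$ is bounded.
Let $(a,u)\in S\times K$ be a cluster point. By Proposition~\ref{p:cluster},
$a+u\in\zer M$. By Proposition~\ref{p:M}, $a+u=z+k$ with $z\in S^*$ and
$k\in K$. Lemma~\ref{l:basic}(ii) gives $a-z=k-u\in E\cap E^\perp$. Hence
$a=z\in S^*$.

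(iii): Apply Lemma~\ref{l:sa} to a cluster point of $(y_n)_n$ to see that
$(y_n)_n$ converges. Its limit has only one splitting in $S\times K$, so
$(a_n)_n$ converges as well.

Conversely, let $z\in S^*$. By Proposition~\ref{p:M}(iii), $p:=z+k\in\zer M$
for some $k\in K$. Start the algorithm at $x_0:=p-Nv$, and let $z_N$ be the
limit of the shadows. The sequence $\tilde y_n:=T^{n-N}x_0+nv$, for $n\ge N$,
satisfies $\tilde y_N=p$ and $\tilde y_{n+1}=T_n\tilde y_n$. Its limit lies in
$z_N+K+Nv=z_N+K$. Lemmas~\ref{l:basic}(ii) and~\ref{l:sa} now give
\[
\norm{z_N-z}\le\lim_n\norm{\tilde y_n-p}\le\delta_N\to0.\qedhere
\]
\end{proof}

In the two applications, the hypotheses concern only the data. We write
$^\dagger$ for the Moore--Penrose inverse.

\begin{corollary}[\textbf{the flattest contact is selected}]\label{c:smooth}
Let $f=f_1+\iota_U$ and $g=g_1+\iota_V$, where $f_1,g_1\colon X\to\RR$ are
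convex and differentiable, and $U,V$ are closed convex sets with nonempty
interior. Suppose that $S$ is bounded and that, for each $z\in\ri S$:
\begin{itemize}
\item the boundaries of $U$ and $v+V$ are $C^2$ near $z$, with positive
semidefinite second fundamental forms $H_U(z),H_V(z)\colon Y\to Y$;
\item the kernel of $H(z):=H_U(z)+H_V(z)$ is $E$.
\end{itemize}
Then $c:=\Pj Y(\nabla f_1(z)+\nabla g_1(z-v))$ does not depend on $z\in S$,
the conclusions of Theorem~\ref{t:main} hold, and $\kappa^2$ is the upper
semicontinuous concave function on $S$ determined by
\begin{equation}\label{e:curv}
(\forall z\in\ri S)\qquad\kappa(z)^2=\frac2{\norm v}\scal c{H(z)^\dagger c}.
\end{equation}
\end{corollary}
\begin{proof}
Translate so that $z_0=0$; then $S\subseteq E\subseteq Y$. The convex
functions $f_1$ and $g_1(\cdot-v)$ have a constant sum on $S$, so each is
affine there. Hence their gradients are constant on $S$, say $c_f$ and $c_g$,
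and $c\perp E$.

Fix $z\in\ri S$ and put $\nu:=v/\norm v$. Near $z$, we have
\[
U=\{\xi+\eta\nu\mid\eta\ge\varphi(\xi)\}\quad\text{and}\quad
v+V=\{\xi+\eta\nu\mid\eta\le-\psi(\xi)\},\qquad\xi\in Y.
\]
Here $\varphi$ and $\psi$ are nonnegative $C^2$ functions that vanish on $S$,
together with their gradients, and their Hessians at $z$ are $H_U:=H_U(z)$ and
$H_V:=H_V(z)$. For $e,w\in Y$, set
\[
Q(e,w):=\scal{c_f}w+\scal ce
+\tfrac{\norm v}2\big(\scal{e+w}{H_U(e+w)}+\scal e{H_Ve}\big).
\]
We claim that the upper and lower epi-limits of $\Phi_t$ at $(z,w)$ both equal
$\min_eQ(e,w)$.

For the upper bound, define $x_t$ and $w_t$ by
\[
x_t=z+\tfrac et-\psi\big(z+\tfrac et\big)\nu,\qquad
x_t+\tfrac{w_t}t=z+\tfrac{e+w}t+\varphi\big(z+\tfrac{e+w}t\big)\nu.
\]
Then $(x_t,w_t)\to(z,w)$ and $\Phi_t(x_t,w_t)\to Q(e,w)$.

For the lower bound, let $\dom\Phi_t\ni(x_t,w_t)\to(z,w)$ along a sequence
$t\to\infty$. Eventually $z_t:=\Pj Ex_t\in S$. Put
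$e_t:=t\Pj Y(x_t-z_t)\in Y\cap E^\perp$, $w'_t:=\Pj Yw_t$, and
$\sigma_t:=t\scal v{w_t}$. The gradient inequalities at $z_t$ and
Lemma~\ref{l:basic}(i) give
\[
\Phi_t(x_t,w_t)\ge\scal{c_f}{w'_t}+\scal c{e_t}+(1-C/t)\sigma_t.
\]
Since $x_t+w_t/t\in U$ and $x_t\in v+V$, we also have
\[
\sigma_t\ge t^2\norm v\Big(\varphi\big(z_t+\tfrac{e_t+w'_t}t\big)
+\psi\big(z_t+\tfrac{e_t}t\big)\Big).
\]
Taylor's formula at $z_t$ yields
$\Phi_t(x_t,w_t)\ge Q(e_t,w'_t)-o(1+\norm{e_t}^2)$. As $H(z)$ is positive
definite on $Y\cap E^\perp$, the claim follows.

Taking $w=0$ and using Proposition~\ref{p:kappa}, we obtain \eqref{e:curv}. By
Fact~\ref{f:epi}, \eqref{e:lower}, and Lemma~\ref{l:dom}, each subsequential
epi-limit of $(\Phi_t)$ belongs to $\Gamma_0(X\times X)$ and has its domain
between $(\ri S)\times Y$ and $S\times Y$. Such a function is determined by
its values on $(\ri S)\times Y$, which we have computed. Hence $\Phi_t$
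epi-converges. Finally, a $C^2$ boundary admits an interior tangent ball, so
condition (b) of Theorem~\ref{t:main} holds.
\end{proof}

In this setting, $Z$ is empty as soon as $c\neq0$, because then $\kappa>0$ on
$\ri S$.

\begin{example}\label{ex:cones}
Let $U$ and $V$ be as in \eqref{e:cones}, let $f=\gamma\xi+\iota_U$, and let
$g=\iota_V$. Then the following hold:
\begin{enumerate}
\item $v=(0,0,1)$ and $S=[0,1]\times\{(0,0)\}$.
\item If $\gamma=0$, then every point of $S$ is the limit of a shadow
sequence.
\item If $\gamma\neq0$, then $\Pj fT^nx_0\to(\frac23,0,0)$ for every
$x_0\in\RR^3$.
\end{enumerate}
\end{example}\begin{proof}
(i): The set $U-V$ lies in $\{\eta\ge1\}$ and contains $(0,0,1)$. On
$U\cap(v+V)$, we have $\eta=0$ and hence $\xi=0$.

(ii): Here $Z=S$.

(iii): Apply Corollary~\ref{c:smooth} with $\varphi=\xi^2/(2\zeta)$,
$\psi=\xi^2/(8(1-\zeta))$, and $c=(0,\gamma,0)$. For $0<\zeta<1$,
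\[
\kappa(\zeta,0,0)^2=2\gamma^2\Big(\frac1\zeta+\frac1{4(1-\zeta)}\Big)^{-1}
=\frac{8\gamma^2\zeta(1-\zeta)}{4-3\zeta}.
\]
The last formula extends to $[0,1]$, and its derivative has the sign of
$(2-\zeta)(2-3\zeta)$. So the unique maximizer is $\zeta=\frac23$.
\end{proof}

Finally, let $X=\mathbb S^m$ be the space of symmetric matrices with the trace
inner product. Consider the strongly infeasible semidefinite program given by
\[
f=\iota_{\mathbb S^m_+}\qquad\text{and}\qquad g=\scal c\cdot+\iota_L,
\]
where $c\in X$ and $L$ is an affine subspace with direction space $L_0$.
Lemma~\ref{l:basic}(i) implies that $v\succeq0$ and $v+L\subseteq Y$. So the
normal problem is to minimize $\scal c\cdot$ over $\mathcal F\cap(v+L)$, where
$\mathcal F:=\mathbb S^m_+\cap Y$. This is one step of facial reduction
\cite{BW}. The optimal dual slacks of the reduced problem form the set
\[
\mathcal D:=\{s\in c+L_0^\perp\mid\scal s{z_0}=0\text{ and }
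(\forall a\in\mathcal F)\ \scal sa\ge0\},
\]
which does not depend on the choice of $z_0\in S$.

\begin{corollary}[\textbf{infeasible semidefinite programs}]\label{c:sdp}
Suppose that $S$ is bounded and that $(v+L)\cap\ri\mathcal F\neq\varnothing$.
Then every shadow sequence converges, and the closure of the set of limits is
\[
S^*=\argmax_{z\in S}\ \min_{s\in\mathcal D}\ \tr(zsv^\dagger s).
\]
\end{corollary}
\begin{proof}
Put $q(z,s):=\tr(zsv^\dagger s)$, and use block notation in which
$v=\operatorname{diag}(0,v_2)$ with $v_2\succ0$. Let
$\hat x\in(v+L)\cap\ri\mathcal F$. By strong duality,
$\mathcal D\neq\varnothing$. On $\mathcal D$, we have $s_{11}\succeq0$ and
$\scal s{\hat x}=\scal c{\hat x-z_0}$, so $s_{11}$ is bounded. Within the
affine space $c+L_0^\perp$, membership in $\mathcal D$ is a closed condition
on $s_{11}$ alone. Hence $\mathcal D$ is the sum of a compact set and a linear
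subspace, and every seminorm attains its minimum on $\mathcal D$.

The epi-limit $\Phi$ exists by Remark~\ref{r:sa}. Let $s\in\mathcal D$,
$(x,w)\in\dom\Phi_t$, and $a:=x+w/t\succeq0$. For large $t$, a Schur
complement gives
\[
\Phi_t(x,w)=t\scal{s+tv}a-\scal sw
\ge-\scal{s_{12}(v_2+s_{22}/t)^{-1}s_{21}}{a_{11}}-\scal sw.
\]
Therefore $\kappa$ is finite and
\begin{equation}\label{e:sdp}
(\forall z\in S)(\forall w\in X)(\forall s\in\mathcal D)\qquad
\Phi(z,w)\ge-q(z,s)-\scal sw.
\end{equation}

Conversely, let $z\in S$, $l\in L_0$, $e\in\RR_+(\mathcal F-z)$, and
$G\in\RR^{m\times m}$. Choose $x_t=z+l/t$ and
$x_t+w_t/t=(I+G/t)(z+e/t)(I+G/t)^{\mathsf T}$, which is positive semidefinite
for large $t$. Since $vz=ve=0$, we obtain
\[
\Phi(z,e+Gz+zG^{\mathsf T}-l)\le\scal cl+\tr(vGzG^{\mathsf T}).
\]
Varying $l$ and $e$ shows that the conjugate of $\Phi(z,\cdot)$ is infinite at
$-s$ unless $s\in\mathcal D$. The choice $l=e=0$ and $G=-v^\dagger s$ shows
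that it is at least $q(z,s)$. Together with \eqref{e:sdp}, this identifies the
conjugate at $-s$ as $q(z,s)+\iota_{\mathcal D}(s)$. By biconjugation,
\[
\kappa(z)^2/4=-\Phi(z,0)=\min_{s\in\mathcal D}q(z,s).
\]

The function $q$ is linear in $z$ and convex in $s$, the set $S$ is compact,
and $s\mapsto\max_{z\in S}q(z,s)$ is the square of a seminorm. By the minimax
theorem, $q$ has a saddle point $(\bar z,\bar s)\in S\times\mathcal D$. Then
\eqref{e:sdp} gives $\Phi(z,w)\ge\Phi(\bar z,0)-\scal{\bar s}w$ for all
$(z,w)$. This says that $(0,-\bar s)\in\partial\Phi(\bar z,0)$, so condition
(c) of Theorem~\ref{t:main} holds.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item Replacing $(f,g)$ by $(\lambda f,\lambda g)$ with $\lambda>0$ multiplies
$\kappa$ by $\lambda$. So $S^*$ does not depend on the step size. Exchanging
$f$ and $g$ replaces $S^*$ by $S^*-v$.
\item We make no claim when $\kappa\equiv+\infty$, as can happen for contact
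of higher than second order, or when $X$ is infinite-dimensional. If $S^*$ is
not a singleton and the data are not semialgebraic, then
Theorem~\ref{t:main} locates the cluster points but does not assert
convergence.
\end{enumerate}
\end{remark}

\end{document}
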